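# Sharp moment conditions for spectral statistics of sample covariance matrices with unbounded population spectral norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Central limit theorems for the traces $\operatorname{tr}\mathbf B_n^\ell$ of a sample covariance matrix with unbounded population spectral norm have been proved under four or more moments. We show that the divergence of the norm can lower this requirement, and we determine by how much. For an arbitrary sequence of population covariance matrices and $2<\gamma<4$, an explicit condition is necessary and sufficient for asymptotic normality under all entry laws with tails $o(t^{-\gamma})$. The critical exponent depends on the population eigenvectors, takes every value in $[8/3,4)$, and is never below $8/3$. These results follow from an approximation of the joint law of the traces that needs only a finite variance and no assumption on the population spectrum.

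## 1. Introduction

Let $\mathbf y_j=\Sigma^{1/2}\mathbf x_j$, $1\le j\le n$, be observations in $\mathbb R^p$, where the coordinates $x_{ij}$ of the $\mathbf x_j$ are independent copies of a standardized variable $x$. We study the linear spectral statistics

$$T_\ell=\operatorname{tr}\mathbf B_n^\ell,\qquad \mathbf B_n=\frac1n\sum_{j=1}^n\mathbf y_j\mathbf y_j',$$

when $p$ and $n$ grow proportionally.

Their asymptotic normality goes back to Jonsson (1982) for $\Sigma=I$. For bounded $\|\Sigma\|$, Bai and Silverstein (2004) and Pan and Zhou (2008) work with a finite fourth moment. Yin (2022) allowed $\|\Sigma\|$ to diverge and asked for more moments in return: more than four for logarithmic growth, and six or sixteen for $(T_1,T_2)$ under polynomial growth. Liu, Hu, Bai and Song (2023) reduced this to four when the number of divergent eigenvalues is fixed. Four moments are also assumed by Yin (2024) and, for individual divergent eigenvalues, by Cai, Han and Pan (2020). For spiked eigenvalues with delocalized eigenvectors, Jiang and Bai (2021) need only $t^4P(|x|>t)\to0$.

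For $\Sigma=I$, the exponent four is a real barrier. With a tail index in $(2,4)$, the largest entries determine the largest eigenvalues (Auffinger, Ben Arous and Péché, 2009), and $T_2$ has a stable limit (Heiny and Kleemann, 2023). Gaussian limits do survive for resolvent traces, which discount large eigenvalues (Benaych-Georges and Maltsev, 2016).

Since Yin's moment assumption changes with the growth of $\Sigma$, it is natural to ask for the true relation between the two. *Given a sequence of population covariance matrices, how heavy may the tails of $x$ be before $T_\ell$ stops being asymptotically normal?*

It turns out that divergence helps. Suppose that $\Sigma$ has about $p^\beta$ eigenvalues of order $p^\alpha$ with delocalized eigenvectors, and that its other eigenvalues are of order one. Let $\beta<1$ and $4\alpha+\beta>1$. Among laws with a moment of some order above two, $T_2$ is then asymptotically normal if and only if

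$$t^{\gamma_*}P(|x|>t)\to0,\qquad \gamma_*=\max\Big\{\frac{16}{3+4\alpha+\beta},\ \frac8{3-\beta}\Big\}<4 .$$

The centering and scaling are those of a Gaussian population, although $\mathbb ET_2$ may be infinite. We also answer the question for every $\ell$ and every sequence $\Sigma$, with no division of the spectrum into spikes and bulk.

The intuition is as follows. One large entry $x_{ij}$ changes $T_\ell$ by an amount of order $s(\Sigma^\ell)_{ii}+s^\ell(\Sigma_{ii})^\ell$, where $s=x_{ij}^2/n$. This involves only diagonal entries. The Gaussian fluctuation has order $n^{-1/2}\|\Sigma^\ell\|_F$, which can be much larger.

The proof uses the graph expansion of traces, as in Jonsson (1982) and Yin (2022). The standard bounds for graph sums (Bai and Silverstein, 2010; Mingo and Speicher, 2012) cost a factor $\|\Sigma\|$ per edge, which is too much here. We replace them by bounds in terms of diagonal entries and Frobenius norms.

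Section 2 states the results and Section 3 gives examples. Sections 4–6 contain the proofs, and Section 7 collects the classical facts used in them.

Throughout, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, $\circ$ is the Hadamard product, $\mathbf e_i$ is a coordinate vector, and $\mathbf 1$ is a vector of ones. We write $a_n\simeq b_n$ when the ratio stays between two positive constants. The constant $C$ does not depend on $n$ and may change from line to line.

## 2. Model assumptions and main theorems

The following two assumptions are always in force.

**Assumption A.** $p/n\to c\in(0,\infty)$, and $\Sigma=\Sigma_n$ is a nonzero, deterministic, nonnegative definite $p\times p$ matrix.

**Assumption B.** The $x_{ij}$ are independent copies of a real variable $x$, whose law does not depend on $n$, with $\mathbb Ex=0$ and $\mathbb Ex^2=1$.

Let $\mu_\ell$ be the value of $\mathbb ET_\ell$ when $x$ is standard normal. For instance, $\mu_2=n^{-1}[\operatorname{tr}^2\Sigma+(n+1)\operatorname{tr}\Sigma^2]$. Put

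$$\sigma_\ell^2=\frac{2\ell^2}{n}\operatorname{tr}\Sigma^{2\ell},\qquad d_{\ell i}(b)=\frac{(\Sigma^\ell)_{ii}}{b}+\frac{\Sigma_{ii}}{b^{1/\ell}}\quad(b>0).$$

We call $T_\ell$ *asymptotically normal* if $(T_\ell-a_n)/s_n\xrightarrow{D}N(0,1)$ for some constants $a_n$ and $s_n>0$. Our negative results exclude all such constants. Our positive results give the explicit form

$$\frac{T_\ell-\mu_\ell}{\sigma_\ell}\xrightarrow{D}N(0,1).\tag{2.1}$$

**Theorem 2.1.** *Fix $\ell\ge1$ and $\gamma\in(2,4)$, and let*

$$R_n(\gamma)=n\sum_{i=1}^p\Big(\frac{d_{\ell i}(\sigma_\ell)}{n}\Big)^{\gamma/2}.$$

*(i) If $R_n(\gamma)$ is bounded, then (2.1) holds whenever $t^\gamma P(|x|>t)\to0$.*

*(ii) If $R_n(\gamma)$ is unbounded, there is a symmetric $x$ with $t^\gamma P(|x|>t)\to0$ for which $T_\ell$ is not asymptotically normal.*

*(iii) If $P(|x|>t)$ is regularly varying with index $-\gamma$, then $T_\ell$ is asymptotically normal if and only if*

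$$n\sum_{i=1}^pP\big(d_{\ell i}(\sigma_\ell)\,x^2>n\big)\to0,\tag{2.2}$$

*and in that case (2.1) holds.*

*(iv) If $\gamma<8/3$, then for every sequence $\Sigma$ we have $R_n(\gamma)\to\infty$, and (2.2) fails for every law as in (iii).*

When the diagonals are spread out, one can decide asymptotic normality for each individual law, without regular variation. Write

$$\bar d_\ell(b)=\frac1p\sum_id_{\ell i}(b)=\frac{\operatorname{tr}\Sigma^\ell}{pb}+\frac{\operatorname{tr}\Sigma}{pb^{1/\ell}}.$$

This depends only on the eigenvalues of $\Sigma$.

**Assumption C.** $\operatorname{tr}(\Sigma^a\circ\Sigma^a)=O\big(p^{-1}\operatorname{tr}^2(\Sigma^a)\big)$ for $a=1$ and $a=\ell$.

This holds for any spectrum if the entries of the unit eigenvectors are $O(p^{-1/2})$.

**Theorem 2.2.** *Suppose that Assumption C holds, that $\bar d_\ell(\sigma_\ell)\simeq n^{-\theta}$ for some $\theta>0$, and that $\mathbb E|x|^{2+\delta}<\infty$ for some $\delta>0$. Then $\theta\le1/2$, and $T_\ell$ is asymptotically normal if and only if*

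$$t^{\gamma_*}P(|x|>t)\to0,\qquad \gamma_*=\frac4{1+\theta}.$$

*In that case (2.1) holds.*

Both theorems come from an approximation that remains valid when the limit is not normal. Define

$$g_{\ell i}(s)=\operatorname{tr}\big(\Sigma(I+s\mathbf e_i\mathbf e_i')\big)^\ell-\operatorname{tr}\Sigma^\ell=\sum_{\emptyset\ne S\subset\mathbb Z/\ell\mathbb Z}s^{|S|}\prod_{a\in\operatorname{gaps}(S)}(\Sigma^a)_{ii}.\tag{2.3}$$

The gaps of $S$ are the $|S|$ distances between cyclically consecutive elements, so they sum to $\ell$. Thus $g_{2i}(s)=2s(\Sigma^2)_{ii}+s^2(\Sigma_{ii})^2$. Put

$$J_\ell=\sum_{i,j}g_{\ell i}(x_{ij}^2/n)-\ell\operatorname{tr}\Sigma^\ell .$$

Let $\phi(u)=\min(u,u^2)$ and $\Lambda_\ell(b)=n\sum_i\mathbb E\phi(d_{\ell i}(b)x^2/n)$. A positive sequence $b_\ell=b_{\ell,n}$ is *admissible* if

$$\sigma_\ell=O(b_\ell),\qquad\Lambda_\ell(b_\ell)=O(1),\qquad\frac1n\sum_id_{\ell i}(b_\ell)^2\to0.\tag{2.4}$$

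**Theorem 2.3.** *Let $\mathcal L$ be a finite set of positive integers, and let $b_\ell$, $\ell\in\mathcal L$, be admissible. Let $(G_\ell)$ be a centered Gaussian vector, independent of the $x_{ij}$, with $\operatorname{Cov}(G_k,G_\ell)=2k\ell\,n^{-1}\operatorname{tr}\Sigma^{k+\ell}$. Then the vectors*

$$\Big(\frac{T_\ell-\mu_\ell}{b_\ell}\Big)_{\ell\in\mathcal L}\qquad\text{and}\qquad\Big(\frac{G_\ell+J_\ell}{b_\ell}\Big)_{\ell\in\mathcal L}$$

*are tight, and the Prokhorov distance between their laws tends to zero.*

Since $J_\ell$ is a sum of independent variables, the possible limits can be read off from the classical theory. For power tails there are three main regimes. For $\kappa\in(0,1)\cup(1,2)$, let $S_\kappa$ be the stable variable with

$$\log\mathbb Ee^{\mathrm itS_\kappa}=\int_0^\infty\big(e^{\mathrm ity}-1-\mathrm ity\,1_{\kappa>1}\big)\kappa y^{-\kappa-1}dy .$$

**Corollary 2.1.** *Let $\ell\ge2$ and $t^\gamma P(|x|>t)\to c_0\in(0,\infty)$, where $2<\gamma<4$. Put*

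$$U_a=\frac1n\Big(c_0\,n\sum_i\big((\Sigma^a)_{ii}\big)^{\gamma/2}\Big)^{2/\gamma}.$$

**Case 1.** *If $U_\ell+U_1^\ell=o(\sigma_\ell)$, then (2.1) holds.*

**Case 2.** *If $\sigma_\ell+U_1^\ell=o(U_\ell)$, then $(T_\ell-\mu_\ell)/(\ell U_\ell)\xrightarrow{D}S_{\gamma/2}$.*

**Case 3.** *If $\sigma_\ell+U_\ell=o(U_1^\ell)$, then $(T_\ell-\mu_\ell)/U_1^\ell\xrightarrow{D}S_{\gamma/(2\ell)}$.*

For $\Sigma=I$ and $\ell=2$, Case 3 is the limit found by Heiny and Kleemann (2023), up to centering.

When the population mean is unknown, one uses $\mathbf B_n^0=(n-1)^{-1}\sum_j(\mathbf y_j-\bar{\mathbf y})(\mathbf y_j-\bar{\mathbf y})'$, where $\bar{\mathbf y}$ is the sample mean. Let $T_\ell^0=\operatorname{tr}(\mathbf B_n^0)^\ell$.

**Theorem 2.4.** *For every admissible $b_\ell$, we have $T_\ell^0-T_\ell=o_P(b_\ell)$. All the results above hold with $T_\ell^0$ in place of $T_\ell$.*

## 3. Examples

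### 3.1. Divergent spikes

Let $\Sigma$ have $k\simeq p^\beta$ eigenvalues of order $p^\alpha$, where $\alpha>0$ and $0\le\beta<1$, and let the others be of order one. Here $\beta$ is an exponent, whereas Assumption C′ in the arXiv version of Yin (2022) defines it as $\lim k/n$.

Let $\Pi$ be the projection onto the spiked eigenspace. Since $\Sigma^a\preceq C(I+p^{a\alpha}\Pi)$, Assumption C holds if $\sum_i\Pi_{ii}^2=O(k^2/p)$. We assume this.

If $2\ell\alpha+\beta>1$, then $\sigma_\ell\simeq n^{\ell\alpha-(1-\beta)/2}$ and $p^{-1}\operatorname{tr}\Sigma^a\simeq1+n^{a\alpha+\beta-1}$. Hence $\theta=\min\{\alpha-\frac{1-\beta}{2\ell},\frac{1-\beta}2\}$, and Theorem 2.2 applies with

$$\gamma_*=\max\Big\{\frac{8\ell}{2\ell-1+2\ell\alpha+\beta},\ \frac8{3-\beta}\Big\}.$$

These exponents fill $[8/3,4)$. If $2\ell\alpha+\beta\le1$, then $\sigma_\ell\simeq1$ and $R_n(\gamma)\ge n^{2-\gamma/2}/C$, so no exponent below four suffices.

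### 3.2. A single spike

Let $\Sigma=I+p^{\alpha-1}\mathbf 1\mathbf 1'$ with $0<\alpha\le1$, let $\ell=2$, and take $x$ as in Corollary 2.1. With $\lambda=4/\gamma-1$,

$$\sigma_2\simeq1+n^{2\alpha-1/2},\qquad U_2\simeq n^\lambda(1+n^{2\alpha-1}),\qquad U_1^2\simeq n^{2\lambda}.$$

The limit law of $T_2$ is therefore as follows.

| Region | Limit |
|---|---|
| $\lambda<\min(1/2,\ \alpha-1/4)$ | normal |
| $1/2<\lambda<2\alpha-1$ | $\gamma/2$-stable |
| $\lambda>\max(\alpha-1/4,\ 2\alpha-1)$ | $\gamma/4$-stable |

The three regions meet at $\alpha=3/4$, $\gamma=8/3$.

### 3.3. The role of the eigenvectors

If $\Sigma$ is diagonal, then $\sum_id_{\ell i}(\sigma_\ell)^2\ge n/(2\ell^2)$. Hence $R_n(\gamma)\ge n^{1-\gamma/4}/C$, and no exponent below four suffices.

For a concrete comparison, let $x$ be a standardized Student variable with three degrees of freedom. For $\Sigma=I+\mathbf 1\mathbf 1'$ we have $\gamma_*=8/3$, so every $T_\ell$ satisfies (2.1). For the diagonal matrix with the same eigenvalues, Case 2 gives a $3/2$-stable limit for every $\ell\ge2$.

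### 3.4. Power-law spectra

Let the eigenvalues be $\tau_j\simeq j^{-\rho}$, with $\ell\ge2$ and $2\ell\rho>1$, and let Assumption C hold. Then $\sigma_\ell\simeq n^{-1/2}$ and $\theta=\min\{1/2,\rho-1/(2\ell)\}$. Hence

$$\gamma_*=\max\Big\{\frac{8\ell}{2\ell-1+2\ell\rho},\ \frac83\Big\}.$$

## 4. Proof of Theorem 2.3

We truncate each row at its own level and compute all joint cumulants of the truncated traces. Two kinds of graphs survive, and they produce $G_\ell$ and $J_\ell$.

### 4.1. Rescaling and truncation

Put

$$\Sigma_\ell=b_\ell^{-1/\ell}\Sigma,\qquad d_i=\sum_{\ell\in\mathcal L}d_{\ell i}(b_\ell),\qquad\pi_i=n\mathbb E\phi(d_ix^2/n).$$

If $d_i=0$, the $i$th row and column of $\Sigma$ vanish, and we discard that index. The function $\phi$ is increasing and satisfies $\phi(\lambda u)\le\lambda^2\phi(u)$ for $\lambda\ge1$. So (2.4) and $p=O(n)$ give a constant $C_0$ such that

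$$\sum_i\pi_i\le C_0,\qquad\frac1n\sum_i(d_i+d_i^2)\to0,\qquad\operatorname{tr}\Sigma_\ell^{2\ell}=O(n).\tag{4.1}$$

In particular, $\max_id_i/n\to0$. By dominated convergence,

$$\eta_n:=\max_i\frac{\pi_i}{d_i}=\max_i\mathbb E\min(x^2,d_ix^4/n)\to0 .$$

Fix $K\ge1$. From now on, constants other than $C_0$ may depend on $K$. Let

$$z_{ij}=n^{-1/2}x_{ij}1(d_ix_{ij}^2\le Kn),\qquad Z=(z_{ij}),\qquad h_{\ell ij}=g_{\ell i}(z_{ij}^2)/b_\ell,$$

$$\widehat T_\ell=\operatorname{tr}(\Sigma_\ell ZZ')^\ell,\qquad\widehat J_\ell=\sum_{i,j}h_{\ell ij}-\ell\operatorname{tr}\Sigma_\ell^\ell .$$

Markov's inequality gives

$$P\big(z_{ij}\ne n^{-1/2}x_{ij}\text{ for some }i,j\big)\le K^{-1}\sum_i\pi_i .\tag{4.2}$$

Outside this event, $\widehat T_\ell=T_\ell/b_\ell$ and $\widehat J_\ell=J_\ell/b_\ell$.

We do not recenter the $z_{ij}$. All deviations from a $N(0,1/n)$ variable, including those of the mean and variance, are recorded in

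$$\omega_i(r)=n\operatorname{cum}_r(z_{i1})-1_{r=2},$$

where $\operatorname{cum}_r$ is the $r$th cumulant.

**Lemma 4.1.** *For even $r$,*

$$d_i^{r/2}|\omega_i(r)|\le C\pi_i,\qquad\sum_id_i^{r/2}\big|\omega_i(r)-n\mathbb Ez_{i1}^r+1_{r=2}\big|\to0 .$$

*For odd $r$, $\ n^{-1/2}\sum_id_i^{r/2}|\omega_i(r)|\to0$.*

*Proof.* Let $\zeta_i=\sqrt{d_i}\,z_{i1}$. Since $\mathbb Ex=0$, $\mathbb Ex^2=1$, and $\sqrt u\le u=\phi(u)$ for $u>K$, we have

$$n|\mathbb E\zeta_i|\le\pi_i,\qquad0\le d_i-n\mathbb E\zeta_i^2\le\pi_i,\qquad n\mathbb E|\zeta_i|^r\le K^{r/2}\pi_i\quad(r\ge4).\tag{4.3}$$

Together with $|\operatorname{cum}_r(\zeta_i)|\le C\mathbb E|\zeta_i|^r$, this gives $d_i^{r/2}|\omega_i(r)|\le C\pi_i$ for every $r\ne3$. For $r=3$, Cauchy–Schwarz gives the bound $C\sqrt{d_i\pi_i}$, and

$$n^{-1/2}\sum_i\sqrt{d_i\pi_i}\le\Big(\frac{C_0}n\sum_id_i\Big)^{1/2}\to0 .$$

Finally, $\pi_i\le d_i$ and $|\zeta_i|\le\sqrt K$, so every moment of $\zeta_i$ is $O(d_i/n)$. A cumulant differs from the corresponding moment by products of at least two moments. Thus $n|\operatorname{cum}_r(\zeta_i)-\mathbb E\zeta_i^r|\le Cd_i^2/n$, and these bounds sum to $o(1)$. ∎

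### 4.2. Matrix estimates

A *segment* is a matrix $\Sigma_\ell^a$ with $\ell\in\mathcal L$ and $1\le a\le\ell$. It is *short* if $a<\ell$.

**Lemma 4.2.** *Let $A,A_0,A_1,\dots$ be segments.*

*(a) $|A_{ik}|\le\sqrt{d_id_k}$, and $\operatorname{tr}A=o(n)$.*

*(b) Uniformly in $i$ and $k$,*

$$|(A_0A_1\cdots A_r)_{ik}|\le\sqrt{d_id_k}\;O(n^{r/2})\quad(r\ge1),\qquad|\operatorname{tr}(A_1\cdots A_r)|=O(n^{r/2})\quad(r\ge2).$$

*In both bounds, $O$ can be replaced by $o$ if some factor is short.*

*(c) If $A$ is short, then $\sum_{i,k}\pi_i\pi_k|A_{ik}|/\sqrt{d_id_k}\to0$.*

*Proof.* (a) The inequality $t^a\le t+t^\ell$ for $t\ge0$ gives $A_{ii}\le d_i$. The claims follow from $A\succeq0$ and (4.1).

(b) For every $M>0$ and $t\ge0$, we have $t^{2a}\le M^{2a-1}t+M^{2a-2\ell}t^{2\ell}$. So (a) and (4.1) give $\|A\|_F=O(\sqrt n)$, and $\|A\|_F=o(\sqrt n)$ if $A$ is short. The trace is at most $\prod_t\|A_t\|_F$ in absolute value. Since $|A\mathbf e_i|^2\le\|A\|d_i$, the matrix entry is at most

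$$\sqrt{d_id_k}\;\|A_0\|^{1/2}\|A_1\|\cdots\|A_{r-1}\|\,\|A_r\|^{1/2}.$$

(c) Let $W=\operatorname{diag}(\pi_i/d_i)$. Then $\|W\|=\eta_n$, and $\operatorname{tr}(WA)\le C_0$ for every segment $A$. By Cauchy–Schwarz, the square of the sum is at most

$$C_0^2\operatorname{tr}(WAWA)\le C_0^3\|W^{1/2}AW^{1/2}\|.$$

Since $A=\Sigma_\ell^a\preceq M^aI+M^{a-\ell}\Sigma_\ell^\ell$, the last norm is at most $M^a\eta_n+C_0M^{a-\ell}$. Let $n\to\infty$ and then $M\to\infty$. ∎

### 4.3. Graphs and their reduction

With $i_{\ell+1}=i_1$, write

$$\widehat T_\ell=\sum\ \prod_{t=1}^\ell z_{i_tj_t}\,z_{i_t'j_t}\,(\Sigma_\ell)_{i_t'i_{t+1}} .$$

We picture this as a *ring* in which $\ell$ *links* alternate with $\ell$ *horizontal edges*. The $t$th link has two *ends*, standing for $z_{i_tj_t}$ and $z_{i_t'j_t}$. The $t$th horizontal edge carries the matrix $\Sigma_\ell$ and joins the second end of that link to the first end of the next.

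Fix $q\ge1$ and $\ell_1,\dots,\ell_q\in\mathcal L$, and draw the $q$ rings. A *graph* $Q$ consists of a partition of all the ends that connects the rings, in the sense of Lemma 7.1, and a marking of some two-element blocks as *plain*. All other blocks are *heavy*. The blocks are the vertices of $Q$.

The vertices with the horizontal edges form the *roof* of $Q$, as in Yin (2022). The vertices with the links form its *floor*. A vertex $V$ has degree $|V|$ in each, and we call it even or odd accordingly. Let $v$ be the number of vertices and $f$ the number of components of the floor. Writing $A_e$ for the matrix on the horizontal edge $e$, define

$$\operatorname{val}(Q)=n^{f-v}\sum_{(i_V)}\ \prod_{V\text{ heavy}}\omega_{i_V}(|V|)\prod_{e=VV'}(A_e)_{i_Vi_{V'}},$$

where the row indices $i_V$ run freely. Then

$$\operatorname{cum}(\widehat T_{\ell_1},\dots,\widehat T_{\ell_q})=\sum_Q\operatorname{val}(Q).\tag{4.4}$$

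To see this, apply Lemma 7.1. By independence, the cumulant of a block vanishes unless all its ends carry the same pair $(i,j)$. In that case it equals $n^{-1}(1_{|V|=2}+\omega_i(|V|))$, and the two summands correspond to plain and heavy vertices. Each floor component has one free column index. The number of graphs does not depend on $n$.

In a ring with at least two links we allow the following operations. They are the usual ones for removing noncrossing pairs.

- **(R1)** If a plain vertex consists of the two ends of a link, delete the vertex and the link. Merge the two adjacent horizontal edges and multiply their matrices. Both $f$ and $v$ drop by one, and the value is unchanged.
- **(R2)** If a plain vertex consists of the two ends of a horizontal edge with matrix $A$, delete the vertex and the edge, and merge the two adjacent links. Now $v$ drops by one and $f$ is unchanged. The old value is the new value times $n^{-1}\operatorname{tr}A=o(1)$.

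These operations keep the rings connected and do not affect heavy vertices. The edges of ring $t$ always carry positive powers of $\Sigma_{\ell_t}$ whose exponents sum to at most $\ell_t$. Consequently,

$$\text{in a ring with at least two links, every horizontal edge carries a short segment.}\tag{4.5}$$

Apply the operations until neither is possible, and call the result *reduced*. Suppose that a plain vertex of a reduced graph still has a loop in the roof or floor. Then it contains both ends of a one-link ring, and by connectivity that ring is the whole graph. We call this graph *trivial*. Its value is $\operatorname{tr}A=o(n)$.

**Lemma 4.3.** *A nontrivial reduced graph has value $O(1)$. Its value is $o(1)$ unless it has one of the following forms.*

*(I) There is a single vertex, and it is heavy.*

*(II) There are two rings, each with one link, and their four ends form two plain vertices, each meeting both rings.*

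*Proof.* A vertex that is alone in its floor component has only loops in the floor, so it is even and heavy. Let $v_0$ be the number of plain vertices and $v_1$ the number of odd vertices. Let $v_2$ be the number of even heavy vertices that are not alone in their floor component. A component with $k\ge2$ vertices contributes $k-1\ge k/2$ to $v-f$. Therefore

$$n^{f-v}\le n^{-(v_0+v_1+v_2)/2}.$$

Sum first over the indices of the plain vertices. The edges of the roof split into two kinds of pieces:

- chains between heavy vertices, possibly equal, with $r\ge0$ plain interior vertices;
- circuits of $r\ge2$ plain vertices.

Exactly $|V|$ chain ends lie at a heavy vertex $V$. By Lemma 4.2(a) and (b), the product over all pieces is at most

$$Cn^{v_0/2}\prod_{V\text{ heavy}}d_{i_V}^{|V|/2}$$

in absolute value. Here $C$ can be replaced by $o(1)$ if a short segment touches a plain vertex. Hence

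$$|\operatorname{val}(Q)|\le Cn^{-v_2/2}\prod_{V\text{ even, heavy}}\Big(\sum_id_i^{|V|/2}|\omega_i(|V|)|\Big)\prod_{V\text{ odd}}\Big(n^{-1/2}\sum_id_i^{|V|/2}|\omega_i(|V|)|\Big).$$

By Lemma 4.1, this is $O(1)$. It is $o(1)$ unless $v_1=v_2=0$ and no short segment touches a plain vertex. Assume these conditions from now on.

Suppose that $v_0>0$. The floor component of a plain vertex then contains only plain vertices, so it is a circuit with $k\ge2$ vertices and $k$ links. By (4.5), each of these links is the only link of its ring. The $k$ vertices thus consist of exactly the ends of these $k$ rings, and connectivity shows that they make up the whole graph. So $q=k$, $f=1$, and $|\operatorname{val}(Q)|\le Cn^{1-k/2}$. This is $o(1)$ unless $k=2$, which is form (II).

Suppose that $v_0=0$. Every link is then a loop, and $f=v$. If there are at least two vertices, connectivity gives a horizontal edge joining two different vertices. Its ring has at least two links, because in a one-link ring the edge and the link have the same ends. The edge is therefore short by (4.5). Apply Lemma 4.2(c) to this edge, Lemma 4.2(a) to the others, and the first bound of Lemma 4.1 to all vertices. The value is $o(1)$. Only form (I) remains. ∎

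Before reduction, every graph therefore has value $o(n)$, and every graph with an odd vertex has value $o(1)$. We use these two facts in Section 5.

### 4.4. Completion of the proof

When $q=1$, the graphs with only plain vertices sum exactly to $\mu_\ell/b_\ell$, by Wick's formula. No other graph, for any $q$, reduces to the trivial one. By Lemma 4.3, each of the others is negligible unless (R1) alone reduces it to form (I) or (II).

A graph leading to (II) is specified by one link in each of the two rings and one of the two matchings of their ends. There are $2\ell_1\ell_2$ such graphs, each of value $n^{-1}\operatorname{tr}(\Sigma_{\ell_1}^{\ell_1}\Sigma_{\ell_2}^{\ell_2})$.

A graph leading to (I) is specified by a nonempty set $S_t$ of links in each ring. Their ends form one heavy vertex, and all other links are plain loops. With $r=\sum_t|S_t|$, its value is

$$\sum_i\omega_i(2r)\prod_{t=1}^q\ \prod_{a\in\operatorname{gaps}(S_t)}(\Sigma_{\ell_t}^a)_{ii}.$$

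The double product is at most $d_i^r$. By Lemma 4.1, we may replace $\omega_i(2r)$ by $n\mathbb Ez_{i1}^{2r}-1_{r=1}$ at a cost of $o(1)$. Summing over the $S_t$ and using (2.3) gives

$$\begin{aligned}\operatorname{cum}(\widehat T_{\ell_1},\dots,\widehat T_{\ell_q})={}&n\sum_i\mathbb E\prod_{t=1}^qh_{\ell_ti1}+1_{q=1}\frac{\mu_{\ell_1}-\ell_1\operatorname{tr}\Sigma^{\ell_1}}{b_{\ell_1}}\\&+1_{q=2}\frac{\operatorname{Cov}(G_{\ell_1},G_{\ell_2})}{b_{\ell_1}b_{\ell_2}}+o(1).\end{aligned}\tag{4.6}$$

By (2.3) and Lemma 4.2(a),

$$0\le g_{\ell i}(s)/b_\ell\le(1+d_is)^\ell-1\qquad(s\ge0).\tag{4.7}$$

So $h_{\ell i1}\le C\zeta_i^2\le C$, and every mixed moment of the $h_{\ell i1}$ is $O(d_i/n)$. Replacing the expectation in (4.6) by the joint cumulant therefore costs $O(n^{-1}\sum_id_i^2)=o(1)$. It follows that corresponding joint cumulants of

$$\mathbf u_n=(\widehat T_\ell-\mu_\ell/b_\ell)_{\ell\in\mathcal L}\qquad\text{and}\qquad\mathbf v_n=(G_\ell/b_\ell+\widehat J_\ell)_{\ell\in\mathcal L}$$

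differ by $o(1)$.

We also have $|h_{\ell i1}-\ell(\Sigma_\ell^\ell)_{ii}z_{i1}^2|\le C\zeta_i^4$. Hence (4.3) gives

$$|\mathbb E\widehat J_\ell|+\operatorname{Var}\widehat J_\ell\le C\sum_i\pi_i .\tag{4.8}$$

The summands of $\widehat J_\ell$ are independent and uniformly bounded, and $G_\ell/b_\ell$ has bounded variance. So the moment generating functions of $\mathbf v_n$ are bounded on compact sets, uniformly in $n$.

Every subsequence thus has a further subsequence along which $\mathbf v_n$ converges, with all moments, to a law determined by its moments. Along it, $\mathbf u_n$ has the same limiting moments and hence the same limit. Both sequences are therefore tight, and their Prokhorov distance tends to zero.

By (4.2), removing the truncation changes each vector with probability at most $C_0/K$. Letting $K\to\infty$ proves the theorem. ∎

## 5. Proof of Theorem 2.4

We have $\mathbf B_n^0=\frac n{n-1}(\mathbf B_n-\bar{\mathbf y}\bar{\mathbf y}')$. The map $A\mapsto\operatorname{tr}A^\ell$ is increasing and convex on nonnegative definite matrices, so

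$$0\le T_\ell-\operatorname{tr}(\mathbf B_n-\bar{\mathbf y}\bar{\mathbf y}')^\ell\le\ell\,\bar{\mathbf y}'\mathbf B_n^{\ell-1}\bar{\mathbf y}.$$

Outside the event in (4.2), $\bar{\mathbf y}'\mathbf B_n^{\ell-1}\bar{\mathbf y}/b_\ell$ equals the nonnegative variable

$$D=n^{-1}\operatorname{tr}\big(\Sigma_\ell Z\mathbf 1\mathbf 1'Z'(\Sigma_\ell ZZ')^{\ell-1}\big).$$

The expansion of $\mathbb ED$ is (4.4) with $q=1$, with two changes: there is a factor $1/n$, and one link no longer forces its ends to share a column index. Each graph therefore contributes $\operatorname{val}(Q)$ if that link is a bridge of the floor, and $\operatorname{val}(Q)/n$ otherwise.

A floor with a bridge has an odd vertex. By the remark after Lemma 4.3, all contributions are $o(1)$, so $\mathbb ED\to0$. The same remark gives $\mathbb E\widehat T_\ell=o(n)$, so the factor $(n/(n-1))^\ell$ is also negligible. Letting $K\to\infty$ gives $T_\ell^0-T_\ell=o_P(b_\ell)$.

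Thus Theorem 2.3 holds for $T_\ell^0$. The proofs in the next section use $T_\ell$ only through that theorem, so they apply to $T_\ell^0$ as well. ∎

## 6. Proofs of Theorems 2.1 and 2.2 and Corollary 2.1

Fix $\ell$ and drop it from $\sigma_\ell$, $d_{\ell i}$, $\bar d_\ell$ and $\Lambda_\ell$. Put $H(t)=P(x^2>t)$ and

$$\Phi(t)=\mathbb E\phi(x^2/t)=\int_0^12uH(tu)\,du+\int_1^\infty H(tu)\,du.\tag{6.1}$$

Then $\Lambda(b)=n\sum_i\Phi(n/d_i(b))$, where terms with $d_i(b)=0$ are omitted. Since $\|\Sigma\|^\ell\le\|\Sigma^\ell\|_F\le\operatorname{tr}\Sigma^\ell$,

$$\max_id_i(\sigma)\le2\sqrt n,\qquad\sum_id_i(\sigma)\ge\frac{\sqrt n}{\sqrt2\,\ell}.\tag{6.2}$$

### 6.1. A criterion for normality

**Lemma 6.1.** *(a) If $\Lambda(\sigma)\to0$ and $n^{-1}\sum_id_i(\sigma)^2\to0$, then (2.1) holds.*

*(b) Suppose that, along a subsequence, $b$ satisfies (2.4) and*

$$n\sum_iP\big(d_i(b)x^2>\varepsilon n\big)\ge\varepsilon$$

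*for a fixed $\varepsilon\in(0,1)$. Then $T_\ell$ is not asymptotically normal.*

*Proof.* (a) The sequence $b=\sigma$ is admissible and $\sum_i\pi_i\to0$. By (4.2) and (4.8) with $K=1$, we have $J_\ell/\sigma\to0$ in probability. Since $G_\ell/\sigma$ is standard normal, Theorem 2.3 gives (2.1).

(b) Theorem 2.3 applies along the subsequence, because $b$ can be made admissible by taking it large enough at the other indices. Pass to a further subsequence on which $(T_\ell-\mu_\ell)/b$ and $(G_\ell+J_\ell)/b$ converge in law to the same variable $Y$.

By (4.7), the variables $g_{\ell i}(x_{ij}^2/n)/b$ form a null array. This remains true after adjoining $G_\ell/b$, written in law as a sum of $n$ i.i.d. normal variables. By (2.3),

$$g_{\ell i}(s)\ge\max\{s(\Sigma^\ell)_{ii},\ (s\Sigma_{ii})^\ell\}.$$

So $d_i(b)s>\varepsilon$ implies $g_{\ell i}(s)/b>(\varepsilon/2)^\ell$. By Lemma 7.2(a), $Y$ is neither normal nor constant. The convergence of types theorem now excludes a normal limit under any affine normalization. ∎

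### 6.2. Proof of Theorem 2.1

**(i)** We have $H(t)=o(t^{-\gamma/2})$ with $1<\gamma/2<2$. Dominated convergence in (6.1) gives $\Phi(t)=o(t^{-\gamma/2})$. By (6.2), $n/d_i(\sigma)\to\infty$ uniformly in $i$, so $\Lambda(\sigma)=o(R_n(\gamma))=o(1)$. Moreover,

$$\frac1n\sum_id_i(\sigma)^2\le\frac1n\Big(\sum_id_i(\sigma)^{\gamma/2}\Big)^{4/\gamma}=R_n(\gamma)^{4/\gamma}\,n^{1-4/\gamma}\to0 .$$

Lemma 6.1(a) applies.

**(iii)** Put $N(b)=n\sum_iH(n/d_i(b))$. Lemma 7.3 and (6.2) give $N(b)\le\Lambda(b)\le CN(b)$ for all $b\ge\sigma$ and large $n$. For such $b$ we also have

$$\Lambda(b)\ge\Big(\frac1n\sum_id_i(b)^2\Big)\,\mathbb E\min\big(x^4,\tfrac12\sqrt n\,x^2\big).$$

The expectation tends to infinity because $\mathbb Ex^4=\infty$. So every sequence $b\ge\sigma$ with $\Lambda(b)=O(1)$ is admissible.

If $N(\sigma)\to0$, Lemma 6.1(a) gives (2.1). Suppose instead that $N(\sigma)\not\to0$. The function $\Lambda$ is continuous and decreases to zero, so we can choose $b\ge\sigma$ with $\Lambda(b)=\min\{1,\Lambda(\sigma)\}$. This $b$ is admissible and $N(b)\not\to0$. Lemma 6.1(b) applies.

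**(ii)** Choose $n_k$ with $n_{k+1}\ge2n_k$ and $R_{n_k}(\gamma)\ge2k$. Define $L(t)=1/k$ for $n_{k-1}^2\le t<n_k^2$. Then $L$ is nonincreasing, slowly varying, and tends to zero.

Take a symmetric $x$ of variance one with $H(t)=t^{-\gamma/2}L(t)$ for all $t\ge t_0$. Such a law exists for large $t_0$: put the remaining mass at two symmetric points chosen to make the variance one.

The indices with $d_i(\sigma)\le1/n$ contribute at most $pn^{1-\gamma}=o(1)$ to $R_n(\gamma)$. The others satisfy $\sqrt n/2\le n/d_i(\sigma)<n^2$. At $n=n_k$ with $k$ large, it follows that

$$N(\sigma)\ge\frac{R_n(\gamma)-o(1)}k\ge1 .$$

So (2.2) fails, and (iii) completes the proof.

**(iv)** By Jensen's inequality and (6.2),

$$R_n(\gamma)\ge np\,\big(\bar d(\sigma)/n\big)^{\gamma/2}\ge n^{2-3\gamma/4}/C,$$

which diverges for $\gamma<8/3$. For a law as in (iii), choose $\gamma'\in(\gamma,8/3)$. Then $H(t)\ge t^{-\gamma'/2}$ for large $t$, so $N(\sigma)\ge R_n(\gamma')\to\infty$. ∎

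### 6.3. Proof of Theorem 2.2

The second bound in (6.2) gives $\theta\le1/2$. Put $\kappa=\gamma_*/2=2/(1+\theta)\in[4/3,2)$. Assumption C gives

$$\frac1p\sum_id_i(b)^2\le C\,\bar d(b)^2\qquad\text{for all }b>0.\tag{6.3}$$

Thus $R_n(\gamma_*)\le Cn^2(\bar d(\sigma)/n)^\kappa=O(1)$, and sufficiency follows from Theorem 2.1(i).

For necessity, suppose that $\limsup t^\kappa H(t)>0$. Fix $\kappa_0\in(1,\kappa)$ with $\mathbb E|x|^{2\kappa_0}<\infty$, and let $w(u)=\min(u^{\kappa_0},u^\kappa)$. We first find $r_k\to\infty$ such that

$$r_k^\kappa H(r_k)\ge1/C,\qquad H(ur_k)\le CH(r_k)/w(u)\quad\text{for all }u>0.\tag{6.4}$$

This is a form of the classical selection of Pólya peaks (Bingham, Goldie and Teugels, 1987, §2.5).

If $t^\kappa H(t)$ is bounded, any sequence $r_k\to\infty$ along which it is bounded away from zero will do. Otherwise choose $t_k$ with $t_k^\kappa H(t_k)\to\infty$. The function $r\mapsto H(r)w(r/t_k)$ is bounded, by Markov's inequality. Let $r_k$ be a point at which it is at least half its supremum.

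Comparison with $r=t_k$ gives $2r_k^\kappa H(r_k)\ge t_k^\kappa H(t_k)$. This proves the first part of (6.4) and shows that $r_k\to\infty$. Comparison with $r=ur_k$, together with $w(uv)\ge w(u)w(v)$, proves the second part.

Now work along $n=n_k=\lceil H(r_k)^{-1/2}\rceil$, thinned so that it is strictly increasing. Then $n^2H(r_k)\to1$, and (6.4) gives $r_k\ge n^{1+\theta}/C$. Define $b$ by $\bar d(b)=n/r_k$, so that

$$\bar d(b)\le Cn^{-\theta}\le C\,\bar d(\sigma).$$

We check the three conditions in (2.4). If $b<\sigma$, then $\bar d(b)\ge(\sigma/b)^{1/\ell}\bar d(\sigma)$, so $\sigma=O(b)$. The third condition follows from (6.3). For the second, put $\rho_i=d_i(b)/\bar d(b)$. These numbers have mean one and bounded mean square. By (6.1) and (6.4),

$$\Lambda(b)=n\sum_i\Phi(r_k/\rho_i)\le CnH(r_k)\sum_i(\rho_i^{\kappa_0}+\rho_i^\kappa)=O(1).$$

By the Paley–Zygmund inequality, at least $p/C$ indices have $\rho_i\ge1/2$. Each of them satisfies $P(d_i(b)x^2>n/2)\ge H(r_k)$. Hence $n\sum_iP(d_i(b)x^2>n/2)$ is bounded away from zero, and Lemma 6.1(b) shows that $T_\ell$ is not asymptotically normal. ∎

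### 6.4. Proof of Corollary 2.1

Let $b=\sigma+U_\ell+U_1^\ell$. Since $\Phi(t)\le Ct^{-\gamma/2}$,

$$\Lambda(b)\le C\big[(U_\ell/b)^{\gamma/2}+(U_1/b^{1/\ell})^{\gamma/2}\big]=O(1).$$

So $b$ is admissible, as in the proof of Theorem 2.1(iii).

For $1\le a\le\ell$, put $\xi_{ij}^{(a)}=x_{ij}^2(\Sigma^a)_{ii}/(nU_a)$. The coefficient of $x_{ij}^2$ is at most $(c_0n)^{-2/\gamma}$. Hence this is a null array, and $\sum_{i,j}P(\xi_{ij}^{(a)}>y)$ converges to $y^{-\gamma/2}$ and is bounded by $Cy^{-\gamma/2}$. Lemma 7.2(b) gives

$$\sum_{i,j}\big(\xi_{ij}^{(a)}-\mathbb E\xi_{ij}^{(a)}\big)\xrightarrow{D}S_{\gamma/2},\qquad\sum_{i,j}\big(\xi_{ij}^{(a)}\big)^r\xrightarrow{D}S_{\gamma/(2r)}\quad(r\ge2).$$

Expand $J_\ell$ by (2.3). Its centered linear part is $\ell U_\ell\sum(\xi_{ij}^{(\ell)}-\mathbb E\xi_{ij}^{(\ell)})$, and its part of degree $\ell$ is $U_1^\ell\sum(\xi_{ij}^{(1)})^\ell$.

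A term of degree $r$ with $1<r<\ell$ and gaps $a_1,\dots,a_r$ is $O_P(\prod_tU_{a_t})$, by Hölder's inequality. The function $a\mapsto(\Sigma^a)_{ii}$ is log-convex, and therefore so is $a\mapsto U_a$. Since $\sum_ta_t=\ell$,

$$\prod_tU_{a_t}\le(U_1^\ell)^{\frac{r-1}{\ell-1}}\,U_\ell^{\frac{\ell-r}{\ell-1}} .$$

This is $o(b)$ in each of the three cases. Theorem 2.3 now gives the stated limits. ∎

## 7. Some lemmas

**Lemma 7.1** (Leonov and Shiryaev, 1959). *Let $\xi_e$, $e\in E$, be finitely many random variables with all moments, and let $E$ be the disjoint union of $E_1,\dots,E_q$. Then*

$$\operatorname{cum}\Big(\prod_{e\in E_1}\xi_e,\dots,\prod_{e\in E_q}\xi_e\Big)=\sum_{\mathcal P}\prod_{V\in\mathcal P}\operatorname{cum}(\xi_e:e\in V).$$

*The sum is over the partitions $\mathcal P$ of $E$ that connect the $E_t$, meaning that no nonempty proper union of the $E_t$ is a union of blocks of $\mathcal P$.*

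A *null array* is a triangular array $(\xi_{nk})$, independent within rows, with $\max_kP(|\xi_{nk}|>\varepsilon)\to0$ for every $\varepsilon>0$. The next lemma lists two cases of the general convergence criterion for such arrays.

**Lemma 7.2** (Gnedenko and Kolmogorov, 1954, §§25–26). *Let $(\xi_{nk})$ be a null array.*

*(a) If $\sum_k\xi_{nk}-a_n$ converges in law to a normal or constant variable for some constants $a_n$, then $\sum_kP(|\xi_{nk}|>\varepsilon)\to0$ for every $\varepsilon>0$.*

*(b) Suppose that $\xi_{nk}\ge0$ and that, for every $y>0$, the sum $\sum_kP(\xi_{nk}>y)$ converges to $y^{-\kappa}$ and is at most $Cy^{-\kappa}$. If $0<\kappa<1$, then $\sum_k\xi_{nk}\xrightarrow{D}S_\kappa$. If $1<\kappa<2$, then $\sum_k(\xi_{nk}-\mathbb E\xi_{nk})\xrightarrow{D}S_\kappa$.*

**Lemma 7.3** (Karamata; Bingham, Goldie and Teugels, 1987, §1.5). *If $H$ is bounded and regularly varying with index $-\kappa\in(-2,-1)$, then as $t\to\infty$,*

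$$\int_0^1uH(tu)\,du\sim\frac{H(t)}{2-\kappa},\qquad\int_1^\infty H(tu)\,du\sim\frac{H(t)}{\kappa-1}.$$

## References

Auffinger, A., Ben Arous, G. and Péché, S. (2009). Poisson convergence for the largest eigenvalues of heavy tailed random matrices. *Ann. Inst. H. Poincaré Probab. Statist.* 45, 589–610.

Bai, Z. D. and Silverstein, J. W. (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. *Ann. Probab.* 32, 553–605.

Bai, Z. D. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer.

Benaych-Georges, F. and Maltsev, A. (2016). Fluctuations of linear statistics of half-heavy-tailed random matrices. *Stochastic Process. Appl.* 126, 3331–3352.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Cai, T. T., Han, X. and Pan, G. (2020). Limiting laws for divergent spiked eigenvalues and largest nonspiked eigenvalue of sample covariance matrices. *Ann. Statist.* 48, 1255–1280.

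Gnedenko, B. V. and Kolmogorov, A. N. (1954). *Limit Distributions for Sums of Independent Random Variables*. Addison-Wesley.

Heiny, J. and Kleemann, C. (2023). Asymptotic independence of point process and Frobenius norm of a large sample covariance matrix. arXiv:2302.13914.

Jiang, D. and Bai, Z. (2021). Generalized four moment theorem and an application to CLT for spiked eigenvalues of high-dimensional covariance matrices. *Bernoulli* 27, 274–294.

Jonsson, D. (1982). Some limit theorems for the eigenvalues of a sample covariance matrix. *J. Multivariate Anal.* 12, 1–38.

Leonov, V. P. and Shiryaev, A. N. (1959). On a method of calculation of semi-invariants. *Theory Probab. Appl.* 4, 319–329.

Liu, Z., Hu, J., Bai, Z. and Song, H. (2023). A CLT for the LSS of large-dimensional sample covariance matrices with diverging spikes. *Ann. Statist.* 51, 2246–2271.

Mingo, J. A. and Speicher, R. (2012). Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.* 262, 2272–2288.

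Pan, G. M. and Zhou, W. (2008). Central limit theorem for signal-to-interference ratio of reduced rank linear receiver. *Ann. Appl. Probab.* 18, 1232–1270.

Yin, Y. (2022). Spectral statistics of high dimensional sample covariance matrix with unbounded population spectral norm. *Bernoulli* 28, 1729–1756. Cited here in the version arXiv:2104.03417.

Yin, Y. (2024). Liberating dimension and spectral norm: A universal approach to spectral properties of sample covariance matrices. arXiv:2401.01012.
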